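\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\wh}{\widehat}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\title{Statistical and Computational Thresholds of Blind Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional inverse problems are well understood in high dimensions when the kernel is known. In blind deconvolution the kernel is unknown, and one only knows that the input is i.i.d.\ and not Gaussian. Identifiability in this problem is classical. We determine how the required amount of data grows with the kernel width $k$. For a fixed input law and a well-conditioned kernel, $O(k)$ samples suffice if computation is unrestricted. We give a polynomial-time algorithm that uses $k^{d/2}/\kappa_d^2$ samples up to logarithmic factors, where $\kappa_d$ is the first nonzero cumulant of the input of order $d\ge3$. We then prove that with fewer samples by any power of $k$, no polynomial of degree $k^{\Omega(1)}$ in the data can estimate the kernel, even if the kernel is perfectly conditioned. These two matching bounds also cover sparse inputs. The threshold is $k^2$ for binary inputs, $k^{3/2}$ for skewed inputs, and $(\theta k)^2$ for Bernoulli--Gaussian inputs of density $\theta\gtrsim k^{-1/2}$.
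\end{abstract}

\section{Introduction}

Many high-dimensional estimation problems can be solved with far fewer samples than any known efficient algorithm needs. Such gaps have been located for simple models such as tensor PCA \cite{MR14,KMW24} and independent component analysis (ICA) \cite{AY}, in which the unknown has no spatial structure. Less is known when the unknown is a convolution. Weight sharing leaves few parameters, and the Fourier transform diagonalizes the model, so one might hope that the gap disappears.

Sahraee-Ardakan et al.\ \cite{source} used this diagonalization to compute the error of ridge deconvolution for a random kernel whose width is proportional to the signal length. Their kernel is known. They point out that in applications it may have to be estimated from the data together with the signal. This is \emph{blind deconvolution}. It occurs when a seismic wavelet is unknown, or when a communication channel must be equalized without a training sequence.

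Second-order statistics reveal only the magnitude of the frequency response. Its phase must come from higher-order statistics, and it is identifiable when the input is not Gaussian \cite{BGR80,Donoho81,LR82}. The classical theory fixes the kernel and lets the sample size grow. We ask how many samples a long kernel requires, and in particular whether the proportional regime of \cite{source} survives when the kernel is unknown. We find that it survives statistically, but not for low-degree polynomials, which are a standard proxy for efficient algorithms.

\paragraph{Summary of Contributions.}
Let $k$ be the kernel width, $N$ the number of scalar observations, and $\kappa_d$ the first nonzero cumulant of order $d\geq 3$ of the standardized input. Theorem~\ref{thm:alg} gives a polynomial-time algorithm that succeeds at $N\approx k^{d/2}/\kappa_d^2$. It needs no initial guess and tolerates noise and near-zeros of the frequency response. Theorem~\ref{thm:hard} shows that polynomials of degree $k^{\Omega(1)}$ fail below the same threshold. Theorem~\ref{thm:stat} shows that, for a fixed input law, exhaustive search succeeds at $N=O(k)$.

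\paragraph{Prior Work.}
The classical methods optimize a measure of non-Gaussianity \cite{BGR80,Donoho81,Godard80,SW90} or invert a polyspectrum \cite{LR82}. The global guarantees for growing $k$ that we know concern noiseless sparse inputs. For one long record, \cite{ZKW20,KZLW20} allow densities up to about $k^{-2/3}$ and $k^{-3/4}$ respectively. For many records of length $k$ and constant density, see \cite{LB19,QLZ19,SC21}. The best of these bounds asks for about $k^{4.5}$ records. Treating the records as samples of an unstructured ICA model takes about $k^2$ records \cite{AY}. We need about $k$. Several of these works obtain exact recovery, whereas we recover the kernel to any prescribed accuracy. We know of no earlier computational lower bound for this model.

Our lower bound starts from the cumulant inequality of Schramm and Wein \cite{SW22}. Related bounds for tensors without shift structure appear in \cite{KMW24,Wein23}. Estimators built from graphs of logarithmic size go back at least to \cite{HS17}, and tensor networks were used for problems with a group symmetry in \cite{MW19}. Rounding by a random contraction is Jennrich's idea, in the robust form of \cite{MSS16}. The new ingredients are a network that denoises a polyspectrum at the optimal sample size (Lemmas~\ref{lem:split} and~\ref{lem:denoise}), and a family of hard kernels with a count of its cumulants (Lemmas~\ref{lem:prior} and~\ref{lem:count}).

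\paragraph{Notation.}
We write $\Z_n$ for the integers modulo $n$, $*$ for circular convolution, $\Sh$ for the cyclic shift, and $\avg$ for the average over a finite set. The frequency response of $K$ is $\wh K(\nu)=\sum_tK_te^{-2\pi\iu t\nu}$. The set of $q$-tuples in $\Z_n$ with sum zero is $\Sigma_n^q$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Joint cumulants are written $\kappa(\cdot,\dots,\cdot)$. Appendix~\ref{app:tools} states the standard results that we use.

\section{Problem Formulation}

We observe $p\ge1$ records of length $T$,
\begin{equation}\label{eq:model}
Y^{(l)}=K*X^{(l)}+\sigma\,\Xi^{(l)}\in\Real^T,\qquad l=1,\dots,p .
\end{equation}
The kernel $K\in\Real^T$ is supported on $\{0,\dots,k-1\}$, with $3\le k\le T$. The entries of the inputs $X^{(l)}$ are i.i.d.\ copies of a variable $X$, and the entries of $\Xi^{(l)}$ are independent standard normals. The law of $X$ and the noise level $\sigma$ are known, while $K$ and the inputs are not. The sample size is $N=pT$, and $Y$ denotes all the observations. For $p=1$ this is the real single-channel version of the model in \cite{source}.

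Shifting $K$ does not change the law of the data, and neither does a change of sign if $X$ is symmetric. We therefore measure error by
\[
\dist(K',K)=\min_{t,\pm}\|K'\pm\Sh^tK\| .
\]
The natural shift-invariant features of $K$ are the entries of its polyspectrum of order $q\ge3$,
\begin{equation}\label{eq:poly}
\chi_a=\prod_{i=1}^q\wh K(a_i/T),\qquad a\in\Sigma_T^q .
\end{equation}
We write $\Pi_D$ for the orthogonal projection in $L^2$ onto the complex polynomials of degree at most $D$ in $Y$. When $K$ is random, $\Pi_D\chi_a$ is the best estimate of $\chi_a$ of that degree.

\section{Main Result}

\subsection{Assumptions}\label{sec:assume}

Fix an integer $d\ge3$. The parameters $R\ge1$ and $M\ge2$ below may depend on $k$. We assume $0\le\sigma\le M$.

\paragraph{Input.} The variable $X$ has mean zero, variance one, and cumulants $\kappa_j$. We assume
\begin{equation}\label{eq:input}
\E|X|^j\le j!\,R^{j-2}\ \ (j\ge3),\qquad \kappa_j=0\ \ (2<j<d),\qquad |\kappa_d|\ge R^{d-2}/M,\qquad R^4\le k .
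\end{equation}
Every fixed non-Gaussian law with an exponential moment satisfies this for large $k$, with some $d$ and constant $R,M$. An input of density $\theta$ has $R\asymp\theta^{-1/2}$.

\paragraph{Kernel.} Let $\Kc(k,M)$ be the set of kernels of width $k$ with
\begin{equation}\label{eq:class}
\sup_\nu|\wh K(\nu)|\le M,\qquad \avg_{a\in\Z_T}|\wh K(a/T)|^{-1}\le M .
\end{equation}
The second condition allows deep fades at a small fraction of the frequencies. It implies $\|K\|\ge1/M$.

\subsection{Thresholds of Blind Deconvolution}

Define
\[
N_*=k^{d/2}/R^{2d-4}.
\]
For bounded $M$ this is of order $k^{d/2}/\kappa_d^2$.

\begin{theorem}[Efficient recovery]\label{thm:alg}
There are a constant $C=C(d)$ and a randomized algorithm using $N^{C}$ arithmetic operations with the following property. Under the assumptions of Section~\ref{sec:assume}, if $\varepsilon\in(0,1)$ and
\[
N\ge\big(M\varepsilon^{-1}\log k\big)^{C}N_*,
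\]
then for every $K\in\Kc(k,M)$ the output $K'$ satisfies $\dist(K',K)\le\varepsilon$ with probability at least $1-\varepsilon$.
\end{theorem}

\begin{theorem}[Low-degree barrier]\label{thm:hard}
Fix $d,q\ge3$, $\sigma>0$ and $\varepsilon\in(0,1)$. There is $c>0$ such that the following holds for all large $k$. Assume \eqref{eq:input} and $N\le k^{-\varepsilon}N_*$. Draw $K$ in either of two ways:
\begin{enumerate}
\item[(a)] from the distribution on $\Kc(k,2)$ of Lemma~\ref{lem:prior}, for which $|\wh K|=1+o(1)$ uniformly;
\item[(b)] when $k=T$, with i.i.d.\ $\mathcal N(0,1/k)$ entries.
\end{enumerate}
Then for all $D\le k^c$,
\begin{equation}\label{eq:hard1}
\avg_{a\in\Sigma_T^q}\E|\Pi_D\chi_a|^2\le k^{-(q-2)/4}.
\end{equation}
Moreover, let $F=F(Y)\in\Real^T$ be a polynomial map of degree at most $k^c$, whose coefficients may depend on an independent random seed. Then
\begin{equation}\label{eq:hard2}
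\E\max_t|\inner{F,\Sh^tK}|\le k^{-c}\big(\E\|F\|^{4d+8}\big)^{1/(4d+8)} .
\end{equation}
\end{theorem}

\begin{theorem}[Unrestricted recovery]\label{thm:stat}
There is $C=C(d)$ such that, under the assumptions of Section~\ref{sec:assume}, if $\varepsilon\in(0,1)$ and $N\ge(RM/\varepsilon)^Ck$, then some estimator satisfies $\dist(K',K)\le\varepsilon$ with probability at least $1-\varepsilon$ for every $K\in\Kc(k,M)$.
\end{theorem}

\begin{remark}
In Theorem~\ref{thm:hard} we have $\E|\chi_a|^2\ge1-o(1)$. Thus \eqref{eq:hard1} says that low-degree estimates do no better than the estimate $0$. The bound \eqref{eq:hard2} says that a low-degree estimate of $K$ is nearly orthogonal to every shift of $K$. The theorem is unconditional, but it concerns polynomials only. As a statement about all efficient algorithms, it is evidence and not proof.
\end{remark}

\begin{remark}
Take one record, a fixed input law, and $k/T\to\beta>0$ as in \cite{source}. If $\beta$ is a small enough constant, Theorem~\ref{thm:stat} recovers every kernel in $\Kc(k,2)$ to any given accuracy. By Theorem~\ref{thm:hard}, low-degree estimators fail on this class for every $\beta$.
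\end{remark}

\section{Proof}

\subsection{Proof overview}

The empirical polyspectrum of order $d$ has about $k^{d-1}$ entries, and at $N\approx N_*$ each entry is dominated by noise. We place independent whitened copies of it on all vertices but one of a $d$-regular, $d$-connected graph of logarithmic size, and contract along the edges. The unknown phases cancel on every internal edge, so the mean is again the polyspectrum. Connectivity controls the variance, including the large terms caused by sparse inputs. A random contraction then extracts one shift of the kernel.

For the lower bound we use an all-pass filter whose phase is resampled in each of $k^{1-\varepsilon/d}$ frequency bands. The low-degree correlation is bounded by joint cumulants of products of these phases. Such a cumulant vanishes unless its frequencies pair up in a connected pattern, and these patterns are rare.

\subsection{Main Technical Lemmas}

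We use one counting fact several times. Label the oriented edges of a graph by elements of $\Z_n$, with opposite labels on opposite orientations. Suppose the graph has $E$ edges, $V$ vertices and $z$ components, and the total outflow at each vertex is prescribed. Then
\begin{equation}\label{eq:flows}
\text{the number of labelings is $0$ or } n^{E-V+z},
\end{equation}
because the labels outside a spanning forest determine the others. It is nonzero when the outflows sum to zero on every component.

\subsubsection{The algorithm}\label{sec:alg}

In this subsection $c,C$ depend only on $d$. Put $\Lambda=M\varepsilon^{-1}\log k$ and $\delta=\Lambda^{-C_0}$, where $C_0$ is a large constant chosen last. The symbol $\tau$ denotes a bound of the form $\Lambda^C\delta^c$ and may change from line to line. Set
\[
n=\min\{T,\lceil k/\delta\rceil\},\qquad m=\lceil\delta^{-1}n^{d/2-1}/R^{2d-4}\rceil,\qquad \eta=\delta^{1/(4d)},\qquad h(b)=\wh K(b/n).
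\]
We have $m\ge1/\delta$. Fixed powers of $\log(n/\delta)$ can be absorbed in $\tau$.

Cut the records into at least $N/(2n)$ disjoint windows of length $n$. If $n=T$, let $w\equiv1$. Otherwise let $w(t)=\max\{0,-\sin(2\pi t/n)\}$, which vanishes for $0\le t<k$. Write $w(t)=\sum_{e\in\Z_n}w_e\exp(2\pi\iu et/n)$. In both cases $\avg w^2$ and $\avg w^d$ are at least $c$. Summing by parts twice gives $|w_e|\le C/(1+|e|^2)$, where $|e|$ is the distance to $0$ in $\Z_n$.

Wherever $w\ne0$, a window $y$ agrees with the circular model of length $n$ driven by the input $x$ and noise $\xi$ of that window. Hence the transforms of different windows are independent, and have the form
\begin{equation}\label{eq:window}
Z(b)=\sum_tw(t)y_te^{-2\pi\iu bt/n}=\sum_ew_eZ^\circ(b-e),\qquad
Z^\circ(b)=\sum_t\big(h(b)x_t+\sigma\xi_t\big)e^{-2\pi\iu bt/n}.
\end{equation}
Bernstein's inequality gives $|\wh K'|\le2\pi kM$, so
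\begin{equation}\label{eq:smooth}
\sum_e|w_e|\,|h(b-e)-h(b)|\le CM\sqrt\delta .
\end{equation}

We will also use the median trick. Suppose each of at most $n^d$ numbers has an estimate with mean squared error at most $s^2$. Take medians of the real and imaginary parts over $C\log(n/\delta)$ independent repetitions. Then all errors are at most $Cs$ with probability at least $1-\delta$.

\begin{lemma}[Whitening]\label{lem:white}
From $Cm\log(n/\delta)$ windows one can compute an even function $P\ge\eta^2$ on $\Z_n$ such that, with probability at least $1-\delta$, we have $P\le2M^2$ and $g=h/\sqrt P$ satisfies
\begin{equation}\label{eq:g}
\max_b|g(b)|^2\le1+\tau,\qquad \Big(\avg_b\big(|g(b)|^2-1\big)^2\Big)^{1/2}\le\tau .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:window} and \eqref{eq:smooth}, the mean of $|Z(b)|^2/(n\avg w^2)-\sigma^2$ is within $CM^2\sqrt\delta$ of $|h(b)|^2$. Its variance is at most $CM^4(1+R^2/n)\le CM^4$. Averaging over $m$ windows and taking medians gives an estimate within $CM^2\sqrt\delta$ of $|h|^2$ everywhere. Let $P$ be the maximum of this estimate and $\eta^2$.

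Where $|h|>\eta$ we have $||g|^2-1|\le CM^2\sqrt\delta/\eta^2\le\tau$, and elsewhere $|g|\le1$. It remains to show that $|h(b)|\le\eta$ for at most a fraction $4M\eta$ of the $b$. If $n=T$, this follows from \eqref{eq:class} and Markov's inequality. Otherwise $|\wh K|\le\eta+\pi M\delta\le2\eta$ on the half-open interval of length $1/n$ centered at such a $b/n$. These intervals are disjoint, and each contains at least $T/(2n)$ points $a/T$. By \eqref{eq:class}, at most $2M\eta T$ points $a/T$ have $|\wh K|\le2\eta$.
\end{proof}

From now on we condition on $P$, assume \eqref{eq:g}, and use fresh windows. To estimate cumulants we use Good's device \cite{Good75}. From $d$ windows form $\widetilde Z=\sum_{j=1}^d\zeta^jZ_j$, where $\zeta=e^{2\pi\iu/d}$. For $b\in\Sigma_n^d$, let $J(b)$ be the average of $m$ independent copies of
\[
\frac{1}{d\,\kappa_d\,n\avg w^d}\prod_{i=1}^d\frac{\widetilde Z(b_i)}{\sqrt{P(b_i)}} .
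\]
A \emph{balanced partition} $\pi$ is a partition of two disjoint copies of $\{1,\dots,d\}$ into blocks $I\sqcup I'$ with $|I|=|I'|$. Write $|\pi|$ for its number of blocks. Let $e_i,e_i'$ be i.i.d.\ in $\Z_n$ with law proportional to $|w_e|$, and put
\[
Q_\pi(b,b')=\Prob\Big(\sum_{i\in I}(b_i-e_i)=\sum_{i\in I'}(b_i'-e_i')\text{ for every block $I\sqcup I'$ of }\pi\Big).
\]

\begin{lemma}[Empirical polyspectrum]\label{lem:raw}
For all $b,b'\in\Sigma_n^d$,
\[
\Big|\E J(b)-\prod_ig(b_i)\Big|\le\tau,\qquad
|\Cov(J(b),J(b'))|\le\tau\sum_\pi n^{|\pi|/2-1}Q_\pi(b,b'),
\]
where $\Cov(A,B)=\E A\overline B-\E A\,\E\overline B$.
\end{lemma}

\begin{proof}
Define $\widetilde Z^\circ$ from $Z^\circ$ in the same way. A joint cumulant of $j$ values of $\widetilde Z^\circ$ and $j'$ conjugated values carries the factor $\sum_{l=1}^d\zeta^{l(j-j')}$. It therefore vanishes unless $j\equiv j'\pmod d$. It follows that
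\[
\E\prod_{i=1}^d\widetilde Z^\circ(b_i)=d\,\kappa_d\,n\,\mathbf 1\Big\{\sum_ib_i=0\Big\}\prod_ih(b_i).
\]
Now use \eqref{eq:window}, \eqref{eq:smooth} and $\sum_{e\in\Sigma_n^d}\prod_iw_{e_i}=\avg w^d$. The bias of $J$ is at most $CM^d\sqrt\delta\,\eta^{-d}\le\tau$.

Expand the covariance of two such products in cumulants. The partition into the two copies cancels against the product of the means, and the only other partitions that survive are balanced. A block with $|I|=|I'|=j$ has cumulant at most $CM^{2j}R^{2j-2}n$ in absolute value. This cumulant is zero unless the two frequency sums of the block agree. Hence
\[
|\Cov(J(b),J(b'))|\le\frac{CM^{2d}\eta^{-2d}}{m\kappa_d^2n^2}\sum_\pi R^{2(d-|\pi|)}n^{|\pi|}Q_\pi(b,b').
\]
Finally use $R^2\le\sqrt n$, $m\kappa_d^2\ge n^{d/2-1}/(\delta M^2)$ and $\eta^{-2d}=\delta^{-1/2}$.
\end{proof}

Let $L$ be the least odd integer with $L\ge d\log_2n$. Let $H^+$ be the Harary graph on $\Z_{L+1}$. It joins $i$ to $i\pm1,\dots,i\pm\lfloor d/2\rfloor$, and also to $i+(L+1)/2$ if $d$ is odd. This graph is simple, $d$-regular and $d$-vertex-connected \cite{Harary62}. Deleting vertex $0$ leaves a $(d-1)$-connected graph $H$ with $L$ vertices. We keep the $d$ deleted edges as dangling \emph{legs}. Each vertex of $H$ then has $d$ half-edges, of which at most one is a leg.

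\begin{lemma}[Splitting vertices]\label{lem:split}
Let $S$ be a nonempty set of vertices of $H$. Split each $v\in S$ into pieces by partitioning its half-edges. Let $s$ be the total number of pieces and $z$ the number of components of the resulting graph. Then $z\le s/2+d/2$. If $S$ is not the whole vertex set, then $z\le s/2+1$.
\end{lemma}

\begin{proof}
Let $j\le\min\{d,|S|\}$ be the number of legs attached to $S$. A piece is isolated only if it consists of one leg, so the number $i$ of isolated pieces is at most $j$. Every other component made only of pieces contains at least two. If $S$ is the whole vertex set, this gives $s\ge i+2(z-i)\ge2z-d$.

Otherwise let $A$ be a component of $H-S$. Since $H$ is $(d-1)$-connected, $A$ has at least $\min\{|S|,d-1\}$ neighbors in $S$. If $j=d$, these neighbors separate $A$ from vertex $0$ in $H^+$, so there are at least $d$ of them. Thus, when $|S|\ge2$, every component that contains an unsplit vertex contains at least $\max\{j,2\}$ pieces. There is at least one such component, and so
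\[
s\ge i+j+2(z-i-1)\ge2z-2 .
\]
When $|S|=1$, the graph $H-S$ is connected. Then either $z=1$, or $z=2$ and $s\ge2$.
\end{proof}

For $b\in\Sigma_n^d$, let $\mathcal F_b$ be the set of labelings $f$ of $H$ in which leg $i$ carries the outgoing label $b_i$ and every vertex has outflow zero. Let $f_v\in\Sigma_n^d$ list the outgoing labels at $v$. With independent copies $J_v$ of $J$, define
\[
J^H(b)=\avg_{f\in\mathcal F_b}\ \prod_vJ_v(f_v).
\]

\begin{lemma}[Denoising]\label{lem:denoise}
For every $b\in\Sigma_n^d$ we have $\E|J^H(b)-\prod_ig(b_i)|^2\le\tau$. Given the $J_v$, the array $J^H$ can be computed with $n^{C}$ operations.
\end{lemma}

\begin{proof}
An edge with label $f_e$ contributes $g(f_e)g(-f_e)=|g(f_e)|^2$ to the product of the means. By independence, Lemma~\ref{lem:raw} and $L\le C\log n$, the mean $\E J^H(b)$ is within $\tau$ of
\[
\prod_ig(b_i)\cdot\avg_{f\in\mathcal F_b}\prod_{e}|g(f_e)|^2 .
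\]
Every edge of $H$ lies on a cycle, so each $f_e$ is uniform on $\Z_n$. By \eqref{eq:g} and telescoping, the last average is within $\tau$ of $1$.

By independence, the variance of $J^H(b)$ equals
\[
\sum_{S\ne\emptyset}\ \avg_{f,f'\in\mathcal F_b}\ \prod_{v\in S}\Cov\big(J_v(f_v),J_v(f'_v)\big)\prod_{v\notin S}\E J_v(f_v)\,\overline{\E J_v(f_v')} .
\]
The second product has modulus at most $2$. Apply Lemma~\ref{lem:raw} to the first. Fix $f$, and fix a balanced partition $\pi_v$ and shifts $e_i,e_i'$ for each $v\in S$. The events defining $Q_{\pi_v}$ then prescribe the outflow of $f'$ through each block $I'$ of half-edges at $v$.

Split $v$ into these blocks. This produces $s=\sum_{v\in S}|\pi_v|$ pieces, and a graph with $L-|S|+s$ vertices and some number $z$ of components. By \eqref{eq:flows}, the fraction of $f'\in\mathcal F_b$ that meet the constraints is at most $n^{|S|-s+z-1}$. So the contribution of $S$ and $(\pi_v)$ is at most
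\[
2\tau^{|S|}\,n^{s/2-|S|}\,n^{|S|-s+z-1}=2\tau^{|S|}n^{z-1-s/2}.
\]
By Lemma~\ref{lem:split}, the variance is at most $2((1+C\tau)^L-1)+2(C\tau)^Ln^{d/2}$. Since $d\log_2n\le L\le C\log n$, this is again of the form $\tau$.

To compute $J^H$, order the vertices by their distance to the nearest multiple of $(L+1)/2$. At most $Cd^2$ edges leave any initial segment. Dynamic programming over their labels takes $n^{C}$ operations.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Let $G\in\Real^n$ satisfy $\wh G(b/n)=g(b)$. Given an array that is within $\tau$ of $\prod_ig(b_i)$ on all of $\Sigma_n^d$, one can find with $n^C$ operations a vector that is within $\tau$ of some $\pm\Sh^tG$, with probability at least $1-\tau$.
\end{lemma}

\begin{proof}
In the unitary Fourier basis, the tensor $\sum_t(\Sh^tG)^{\otimes d}$ has entries $n^{1-d/2}\prod_ig(b_i)$ on $\Sigma_n^d$ and zero elsewhere. The array thus gives an estimate of this tensor. Flatten the error into an $n\times n^{d-1}$ matrix along any index. Its rows have disjoint supports and norms at most $\tau$, so its spectral norm is at most $\tau$. This remains true after returning to the time domain and taking real parts.

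Contract $d-2$ indices with a standard Gaussian tensor. The result is
\[
A=U\operatorname{diag}(\gamma)U\tran+\Delta,
\]
where $U$ has columns $\Sh^tG$. The matrix Gaussian series inequality gives $\E\|\Delta\|\le\tau$. By \eqref{eq:g}, $\|U\|^2\le1+\tau$ and every column of $U\tran U-I$ has norm at most $\tau$. The $\gamma_t$ are jointly Gaussian with covariances $\inner{\Sh^tG,\Sh^{t'}G}^{d-2}$. So their variances are within $\tau$ of $1$, and their correlations are at most $\tau$ in absolute value.

Let $\gamma_{(1)}\ge\gamma_{(2)}$ be the two largest $|\gamma_t|$, and let $t_*$ attain the first. With probability at least $1-\tau$ we have $\gamma_{(1)}\le\rho:=C\sqrt{\log(n/\delta)}$ and $\|\Delta\|\le\tau$. Put $x=\Sh^{t_*}G/\|G\|$, and let $s_1\geq s_2$ be the top singular values of $A$. For a fixed bound $\tau_0$ of the form $\tau$,
\[
\|Ax\|\ge\gamma_{(1)}-\tau_0,\qquad s_1\le\gamma_{(1)}+\tau_0,\qquad s_2\le\gamma_{(2)}+\tau_0 .
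\]
If $\phi$ is the angle between $x$ and the top right singular vector, then $\|Ax\|^2\le s_1^2-(s_1^2-s_2^2)\sin^2\phi$. Hence $|\sin\phi|\le\tau$ whenever $\gamma_{(1)}-\gamma_{(2)}\ge\tau_0^{1/4}$. We output this singular vector.

It remains to bound the gap. Fix one variable $\gamma$ among the $2n$ variables $\pm\gamma_t$. Write the others as $\alpha_j\gamma+r_j$, with $\alpha_j\le1/2$ and $r$ independent of $\gamma$. Then $\gamma$ is the largest exactly when $\gamma>y:=\max_jr_j/(1-\alpha_j)$, and its lead is at least $(\gamma-y)/2$. For $y\le\rho$, the Gaussian hazard rate gives
\[
\Prob(y<\gamma\le y+2s\mid r)\le Cs\rho\,\Prob(\gamma>y\mid r).
\]
Summing over the $2n$ variables gives $\Prob(\gamma_{(1)}-\gamma_{(2)}\le s,\ \gamma_{(1)}\le\rho)\le Cs\rho$. Take $s=\tau_0^{1/4}$.
\end{proof}

\subsubsection{The lower bound}

\begin{lemma}[Schramm and Wein {\cite[Theorem 2.2]{SW22}}]\label{lem:SW}
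Let $Y=V+\sigma\Xi\in\Real^N$, where $\Xi$ is standard normal and independent of $(\chi,V)$, and all moments are finite. Then
\[
\E|\Pi_D\chi|^2\le\sum_{m=0}^D\frac{\sigma^{-2m}}{m!}\sum_{i_1,\dots,i_m}|\kappa(\chi,V_{i_1},\dots,V_{i_m})|^2 .
\]
\end{lemma}

In \cite{SW22} the target is a real function of $V$. The form above follows by replacing $\chi$ with $\E[\chi\mid V]$ and treating real and imaginary parts separately. The inner sum is unchanged by a unitary change of coordinates of $V$.

Represent frequencies by integers $a\in(-T/2,T/2]$. For $B\le T$ put $x(a)=B|a|/T$. A random function $u$ on $\Z_T$ with $|u|=1$ and $u(-a)=\overline{u(a)}$ is called \emph{$(B,W)$-admissible} if:
\begin{enumerate}
\item[(P1)] $u(a)$ is deterministic when $x(a)\le W$;
\item[(P2)] the restrictions of $u$ to sets whose images under $x$ are at mutual distance more than $2$ are independent;
\item[(P3)] the joint law of the $u(a)$ with $a>0$ and $W+1<x(a)<B/2-1$ is invariant under a common rotation.
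\end{enumerate}

\begin{lemma}[Hard kernels]\label{lem:prior}
Fix $\varepsilon\in(0,1)$. Let $B=2\lceil k^{1-\varepsilon/d}/2\rceil$, and let $W<B/2$ be a positive integer. For large $k$ there are a $(B,W)$-admissible $u$ and a real kernel $K$, determined by the same randomness and supported on $|t|<k/2$, such that
\[
\sup_\nu\big||\wh K(\nu)|-1\big|\le\exp(-k^{\varepsilon/(3d)}),\qquad \max_a|\wh K(a/T)-u(a)|\le\exp(-k^{\varepsilon/(3d)}).
\]
\end{lemma}

\begin{proof}
Let $\phi_j$ be i.i.d.\ uniform angles for $W<j<B/2$. Let $\phi_j=0$ for $0\le j\le W$ and for $j=B/2$. Let $\Delta_j\in(-\pi,\pi]$ be congruent to $\phi_{j+1}-\phi_j$. Let $\psi$ be the distribution function on $[0,1]$ with density proportional to $\exp(-1/(s(1-s)))$. Define
\[
v(\nu)=\exp\big(\iu\phi_j+\iu\Delta_j\psi(B\nu-j)\big)\quad\text{for }j\le B\nu\le j+1,\qquad v(-\nu)=\overline{v(\nu)} .
\]
Then $u(a)=v(a/T)$ is admissible, because each value depends only on the two adjacent angles and rotates with them.

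The function $\psi$ is flat at both ends and belongs to the Gevrey class of order two, which is preserved by composition with analytic functions. So $v$ is smooth and $1$-periodic, with $\|v^{(j)}\|_\infty\le(CB)^jj!^2$. Its Fourier coefficients are real. Integrating by parts and optimizing over $j$, the coefficient of index $t$ is at most $C\exp(-c\sqrt{|t|/B})$. Let $K$ consist of the coefficients with $|t|<k/2$.
\end{proof}

A fixed delay moves this kernel into $\Kc(k,2)$. The delay changes none of the quantities in Theorem~\ref{thm:hard}, so we ignore it.

\begin{lemma}[Nonzero cumulants are rare]\label{lem:count}
Let $u$ be $(B,W)$-admissible. Let $I_0,\dots,I_r$ partition $\{1,\dots,\ell\}$, where $\ell\geq 3$ and $\ell^2\le W$. Among the $a\in\Z_T^\ell$ that sum to zero on every block, the fraction for which
\[
\kappa\Big(\prod_{i\in I_0}u(a_i),\dots,\prod_{i\in I_r}u(a_i)\Big)\ne0
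\]
is at most $W^{C\ell}B^{1-\ell/2}$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Call an index \emph{silent} if $x(a_i)\le W$. Group the other indices into \emph{clusters} by linking $i$ and $j$ when $|x(a_i)-x(a_j)|\le2$. A cluster is \emph{free} if all its members satisfy $W+1<x<B/2-1$. An index that is not in a free cluster is \emph{pinned}. A pinned index has $x$ within $W+1+2\ell$ of $0$ or $B/2$. Its frequency therefore lies in a fixed set of size at most $CWT/B$.

Suppose that the cumulant is nonzero. By (P1) and (P2), the blocks are connected to one another through shared clusters. Otherwise the arguments would form two independent families.

By (P2) and (P3), rotating the positive frequencies of one free cluster by an angle $\phi$ preserves the joint law. It also multiplies the cumulant by $e^{\iu\phi(n_+-n_-)}$, where $n_\pm$ count the members of the cluster of each sign. Hence $n_+=n_-$.

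We can therefore pair positive with negative frequencies inside every free cluster. Each pair has an \emph{offset} $a_i+a_j$ of size at most $2\ell T/B$. Regard the pairs as the edges of a multigraph on the $r+1$ blocks. Choose the pairing that minimizes the number $z$ of components. If $P$ is the number of pinned indices, we claim that
\begin{equation}\label{eq:claim}
z\le1+P/2 .
\end{equation}

Take any set of blocks in which exactly one index $i$ is not paired within the set. The frequencies in the set sum to zero, so $a_i$ is minus a sum of at most $\ell/2$ offsets. Thus $x(a_i)\le\ell^2\le W$, and $i$ is silent.

Now let $A$ be a component with at most one pinned index. By this observation, that index is silent if it exists. Also $A$ has no bridge. Indeed, one side of a bridge would have no pinned index, and the end of the bridge on that side would be silent although it lies in a cluster.

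Suppose there is another component. By connectivity, $A$ shares a cluster with some component $A'\neq A$, and this cluster is free. Take a pair of $A$ and a pair of $A'$ in this cluster, and exchange their negative members. Since $A$ has no bridge, this merges $A$ and $A'$, contradicting minimality. So either $z=1$ or every component has at least two pinned indices. This proves \eqref{eq:claim}.

It remains to count. There are at most $(\ell+1)^\ell$ partial pairings. Fix one that satisfies \eqref{eq:claim}, with $E=(\ell-P)/2$ pairs. The offsets and pinned frequencies of each component sum to zero, so they can be chosen in at most $(CWT/B)^{E+P-z}$ ways. Given these, \eqref{eq:flows} leaves at most $T^{E-r-1+z}$ choices for the paired frequencies. The product is at most
\[
(CW)^\ell\,T^{\ell-r-1}B^{z-(\ell+P)/2}\le(CW)^\ell\,T^{\ell-r-1}B^{1-\ell/2}.
\]
There are $T^{\ell-r-1}$ tuples in all.
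\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

Apply Lemma~\ref{lem:white}, then Lemma~\ref{lem:denoise} with the median trick, then Lemma~\ref{lem:round}. Filter the output by $\sqrt P$. Since $g\sqrt P=h$, with probability at least $1-\tau$ we obtain a vector in $\Real^n$ within $\tau$ of a signed cyclic shift of $K$. If $n=T$, we are done.

Otherwise keep the cyclic interval of length $k$ that has the most energy, and set the other entries to zero. The support of the shifted kernel is a candidate interval, so this at most doubles the error. The chosen interval meets that support because $\|K\|\ge1/M$. Since $n\ge2k$, unrolling the interval into $\Real^T$ gives $\dist(K',K)\le\tau$.

Choose $C_0$ so large that all the bounds $\tau$ are as small as required above, and at most $\varepsilon$. We used at most $Cm\log^2(n/\delta)$ windows. These are available when $N\ge Cnm\log^2(n/\delta)$. As $n\le2k/\delta$, the right side is at most $\Lambda^{C'}N_*$ for some $C'=C'(d)$. \qed

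\subsection{Proof of Theorem~\ref{thm:hard}}

Here constants may depend on $d,q,\sigma,\varepsilon$. Let $W=\lfloor k^{c_1}\rfloor$ and $D=\lfloor k^{c_1/3}\rfloor$, with $c_1>0$ small. Then $(D+q)^2\le W$ for large $k$.

\paragraph{Admissible phases.} Suppose first that $\wh K(a/T)=\mu(a)u(a)$. Here $0\le\mu\le W$ is deterministic, and $u$ is $(B,W)$-admissible with $k^{1-\varepsilon/d}\le B\le T$. Apply Lemma~\ref{lem:SW} to the noiseless outputs, using the unitary Fourier basis of each record.

Given $K$, the cumulant of $j$ coordinates vanishes unless they belong to one record and their frequencies sum to zero. In that case it equals
\[
\kappa_j\,T^{1-j/2}\prod_{i=1}^j\wh K(a_i/T).
\]
By the law of total cumulance, $\kappa(\chi_a,V_{i_1},\dots,V_{i_m})$ is a sum over partitions of $\{1,\dots,m\}$. Each term is the joint cumulant of $\chi_a$ and the conditional cumulants of the blocks. For a block of size two the conditional cumulant is deterministic, and for other sizes below $d$ it is zero. So only partitions whose blocks all have size at least $d$ contribute. They have $r\le m/d$ blocks.

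Fix such a partition and put $\ell=m+q$. There are $p^rT^{m-r}$ choices of records and frequencies that meet the constraints. By Appendix~\ref{app:tools}, the square of each term has modulus at most $W^{C\ell}R^{2(m-2r)}T^{2r-m}$. Apply Lemma~\ref{lem:count}, with the $q$ frequencies of $\chi_a$ as the block $I_0$. The sum of squares, averaged over $a$, is at most
\[
W^{C\ell}\,B^{1-q/2}\,N^rR^{2m-4r}B^{-m/2}.
\]
Put $\omega=R^2/\sqrt B$ and $\gamma=NR^{2d-4}B^{-d/2}$, so that $\gamma\le k^{-\varepsilon/2}$. Since $N\ge B$, we have $\omega^{d-2}\le\gamma\le1$, and hence $\omega\le\gamma^{1/d}$. Therefore
\[
N^rR^{2m-4r}B^{-m/2}=\gamma^r\omega^{m-dr}\le\gamma^{m/d}.
\]
There are at most $m^m$ partitions. By Cauchy--Schwarz, the right side of Lemma~\ref{lem:SW}, averaged over $a$, is at most
\begin{equation}\label{eq:series}
W^{Cq}B^{1-q/2}\sum_{m=0}^D\big(W^C\gamma^{1/d}\big)^m\le\tfrac14k^{-(q-2)/4}.
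\end{equation}
The last step holds for small $c_1$, because $B\ge k^{2/3}$.

\paragraph{The two ensembles.} In case (a), compare $\wh K$ with $u$. By Lemma~\ref{lem:prior} and the moment--cumulant formula, each cumulant in Lemma~\ref{lem:SW} changes by at most $k^{CD}\exp(-k^{\varepsilon/(3d)})$. There are at most $2N^D\le k^{CD}$ cumulants. For $c_1<\varepsilon/(3d)$ the total change is smaller than any power of $k$, and \eqref{eq:hard1} follows.

In case (b), condition on all the magnitudes $|\wh K(a/T)|$ and on $\wh K(a/T)$ for $|a|\le W$. Allowing the polynomial to depend on this information can only increase $\E|\Pi_D\chi_a|^2$. The phases at $W<a<T/2$ remain independent and uniform, so the phase function is $(T,W)$-admissible. If all magnitudes are at most $W$, then \eqref{eq:series} applies. The opposite event has probability at most $2Te^{-W^2/2}$, and its contribution to $\E|\chi_a|^2$ is negligible.

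\paragraph{Overlap.} Apply \eqref{eq:hard1} with $q=2d+4$, and let $F$ have degree at most $D/q$. For a fixed seed, $f_a=\prod_{i=1}^q\wh F(-a_i/T)$ is a polynomial of degree at most $D$. Fourier inversion gives
\[
\sum_t\inner{F,\Sh^tK}^q=\avg_{a\in\Sigma_T^q}f_a\chi_a,\qquad
\avg_{a\in\Sigma_T^q}|f_a|^2=\sum_t\inner{F,\Sh^tF}^q\le T\|F\|^{2q}.
\]
We have $\E f_a\chi_a=\E f_a\Pi_D\chi_a$ and $T\le N\le k^{d/2}$. Since $q$ is even, Cauchy--Schwarz yields
\[
\E\max_t|\inner{F,\Sh^tK}|^q\le\big(k^{d/2}\,k^{-(d+1)/2}\,\E\|F\|^{2q}\big)^{1/2}.
\]
Taking $q$th roots proves \eqref{eq:hard2}. \qed

\subsection{Proof of Theorem~\ref{thm:stat}}

We match two moments of the output of every filter in a net. Now let $\Lambda=RM/\varepsilon$. Put $\gamma=(\varepsilon/(C_1M))^2$ with $C_1$ large, and define $\lambda$ by $\sqrt\lambda=\gamma^2/(2M)$.

\paragraph{A net of equalizers.} For $K\in\Kc(k,M)$, consider the ridge filter $\overline{\wh K}/(|\wh K|^2+\lambda)$. It is bounded by $1/(2\sqrt\lambda)$ and has Lipschitz constant at most $CkM/\lambda$. By Jackson's theorem, it is uniformly within $\gamma/(4M)$ of a trigonometric polynomial with real coefficients and degree at most $\Lambda^Ck$.

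Let $\mathcal V$ be a $\gamma/(4M)$-net, in the supremum norm, of all such polynomials bounded by $1/\sqrt\lambda$. A volume bound allows $|\mathcal V|\le\exp(\Lambda^Ck)$. We view the elements of $\mathcal V$ as filters on $\Z_T$. Since
\[
\Big(\frac{\lambda}{|\wh K|^2+\lambda}\Big)^2\le\frac{\sqrt\lambda}{2|\wh K|},
\]
Parseval's identity and \eqref{eq:class} give some $v\in\mathcal V$ with $\|v*K-e_0\|\le\gamma$. Here $e_t$ is the $t$th coordinate vector.

\paragraph{Uniform moment estimates.} Let $\delta=\Lambda^{-C_0}$ with $C_0$ large. In this paragraph, constants may depend on $C_0$. For $j\in\{2,d\}$ put $m_j(v,K)=\E(v*Y^{(1)})_0^j$. Let $\varphi_j(s)=s^j$ on $[-A,A]$, continued by its tangent lines. Define
\[
F_j(v)=\avg_{l,t}\varphi_j\big((v*Y^{(l)})_t\big).
\]
The moments of $(v*Y^{(1)})_0$ up to order $2d$ are at most $\Lambda^C$. So a suitable $A=\Lambda^C$ gives $|\E F_j(v)-m_j(v,K)|\le\delta$.

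As a function of the inputs and the noise, $F_j(v)$ is a difference of two convex functions with Lipschitz constants at most $\Lambda^C/\sqrt N$. Clip these $2N$ variables at a sufficiently large power of $\Lambda$. By their fourth moment bounds, this changes each $\E F_j(v)$ by at most $\delta$. By Markov's inequality applied to the Euclidean norm of the clipped parts, with probability at least $1-\varepsilon/2$ it changes every $F_j(v)$ by at most $\delta$.

For the clipped variables, Talagrand's inequality bounds the probability of a deviation $\delta$ by $C\exp(-N/\Lambda^C)$. If $N\ge\Lambda^{C'}k$, a union bound shows that with probability at least $1-\varepsilon$,
\[
\max_{v\in\mathcal V,\ j\in\{2,d\}}|F_j(v)-m_j(v,K)|\le4\delta .
\]

\paragraph{Identification.} Let $K'$ minimize this maximum over $\Kc(k,M)$. On the event above, $|m_j(v,K')-m_j(v,K)|\le8\delta$ for all $v$ and $j$. Take the equalizer $v$ of $K$, and put $w=v*K$ and $w'=v*K'$. The cumulants of orders $3$ to $d-1$ vanish, so
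\[
m_2(v,K)=\|w\|^2+\sigma^2\|v\|^2,\qquad m_d(v,K)=\kappa_d\sum_tw_t^d+m_2(v,K)^{d/2}\,\E\,\mathcal N(0,1)^d ,
\]
and likewise for $K'$. For large $C_0$ it follows that $\|w'\|^2\le1+C\gamma$ and $\sum_t(w_t')^d\ge1-C\gamma$. Hence $\max_t|w'_t|^{d-2}\ge1-C\gamma$, and so $\|w'\pm e_t\|\le C\sqrt\gamma$ for some $t$ and some sign. The identity $K*w'=K'*w$ now gives
\[
\dist(K',K)\le M(\gamma+C\sqrt\gamma)\le\varepsilon. \qquad\qed
\]

\section{Examples}

We report no simulations. This section specializes the theorems to standard inputs and kernels.

\paragraph{Inputs.} The table lists the threshold of Theorems~\ref{thm:alg} and~\ref{thm:hard}. All inputs are standardized, and $Ck^{-1/2}\le\theta\le1/4$.

\begin{center}
\begin{tabular}{lccc}
\toprule
Input & $d$ & order of $|\kappa_d|$ & order of $N_*$\\
\midrule
Binary, uniform, or Laplace & $4$ & $1$ & $k^2$\\
Exponential & $3$ & $1$ & $k^{3/2}$\\
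Bernoulli--Gaussian of density $\theta$ & $4$ & $\theta^{-1}$ & $(\theta k)^2$\\
Bernoulli of density $\theta$ & $3$ & $\theta^{-1/2}$ & $\theta k^{3/2}$\\
\bottomrule
\end{tabular}
\end{center}

In both sparse cases, $N_*$ is of order $k$ when about $\sqrt k$ spikes fall within one kernel width. Known guarantees for sparse Fourier phase retrieval stop at the same sparsity \cite{JOH17}.

\paragraph{Gaussian kernels.} A kernel with i.i.d.\ $\mathcal N(0,1/k)$ entries, the real analogue of the kernel in \cite{source}, lies in $\Kc(k,C\sqrt{\log k})$ with probability tending to one. The supremum bound is the Salem--Zygmund inequality. For the second condition, the covariance of the planar Gaussian $\wh K(\nu)$ gives
\[
\E|\wh K(\nu)|^{-1}\le C\log\big(2+1/(k\,|\sin2\pi\nu|)\big).
\]
This has bounded average over the grid points other than $0$ and $1/2$. Those two points contribute $o(1)$ in probability.

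For $k=T$, all three theorems therefore apply to this ensemble. With binary inputs, polylogarithmically many records determine the kernel. The number of records needed by low-degree estimators, and sufficient in polynomial time, is $k^{1+o(1)}$.

\section{Conclusion}

\paragraph{Summary.} For a fixed non-Gaussian input law, a well-conditioned kernel of width $k$ is determined by $O(k)$ samples. Polynomial-time recovery is possible from about $k^{d/2}/\kappa_d^2$ samples, for dense and sparse inputs alike, and low-degree polynomials cannot improve this by any power of $k$. Weight sharing reduces the amount of data that is needed, but a polynomial gap remains between the statistical and low-degree thresholds.

\paragraph{Future work.} Our lower bound does not cover Gaussian kernels with $k<T$. In that ensemble the magnitude of the frequency response carries information about its phase, so the problem may be easier than the worst case. We have not optimized the dependence of Theorem~\ref{thm:stat} on the sparsity, nor the running time in Theorem~\ref{thm:alg}. It would also be valuable to find the exact minimum mean squared error of blind deconvolution when $k/T\to\beta$, and to treat several input and output channels.

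\appendix

\section{Cumulants and Standard Inequalities}\label{app:tools}

\paragraph{Cumulants.} The joint cumulant of complex random variables is
\[
\kappa(A_1,\dots,A_j)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}\E\prod_{i\in I}A_i,
\]
where $\pi$ runs over the partitions of $\{1,\dots,j\}$. Conversely, $\E\prod_iA_i=\sum_\pi\prod_{I\in\pi}\kappa(A_i:i\in I)$. Cumulants are multilinear and additive over independent random vectors. They vanish when the arguments split into two nonempty independent families.

The definition gives $|\kappa(A_1,\dots,A_j)|\le j^{2j}$ when all $|A_i|\le1$. It also gives $|\kappa_j|\le j^{3j}R^{j-2}$ under \eqref{eq:input}. The law of total cumulance \cite{Brillinger69} states that
\[
\kappa(A_1,\dots,A_j)=\sum_\pi\kappa\big(\kappa(A_i:i\in I\mid K):I\in\pi\big).
\]

\paragraph{Matrix Gaussian series \cite{Tropp15}.} Let $A_i$ be real $n\times n$ matrices and $\gamma_i$ independent standard normals. Then
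\[
\E\Big\|\sum_i\gamma_iA_i\Big\|\le\sqrt{2\log(2n)}\,\max\Big\{\Big\|\sum_iA_iA_i\tran\Big\|,\Big\|\sum_iA_i\tran A_i\Big\|\Big\}^{1/2}.
\]

\paragraph{Talagrand's inequality \cite{Talagrand96}.} If $F$ is a convex $L$-Lipschitz function of independent variables with values in $[-A,A]$, then $\Prob(|F-\E F|\ge s)\le C\exp(-cs^2/(AL)^2)$.

\paragraph{Trigonometric polynomials.} Bernstein's inequality states that a $1$-periodic trigonometric polynomial $f$ of degree $j$ satisfies $\|f'\|_\infty\le2\pi j\|f\|_\infty$. Jackson's theorem states that a $1$-periodic $L$-Lipschitz function is uniformly within $CL/j$ of a trigonometric polynomial of degree $j$.

\end{document}
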